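\documentclass[a4paper]{article}

\usepackage[top=2.4cm,bottom=3.2cm,left=1.8cm,right=1.8cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assum}{Assumption}

\newcommand{\Rset}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{The price of smooth dynamics in Mayer formulations\\
of optimal control problems with maximum cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The peak of a scalar output can be written, for every control, as the value of a Mayer problem without constraint, using finitely many additional states with smooth dynamics and additional controls in a compact set. We ask how regular the terminal cost can then be. The H\"older exponent $1/3$ is always attained, with polynomial additional dynamics. Our main result is that no $C^{1,1}$ dynamics does better, as soon as one relaxed trajectory stays at its peak on a time interval by mixing a control that raises the output with one that lowers it. When the control cannot reverse the sign of the derivative of the output, we construct a formulation with exponent $1/2$. This is optimal if some trajectory has a plateau on which the linearized output responds to the control. In these two situations, the best uniform errors with a $K$-Lipschitz terminal cost, for dynamics of bounded dimension and $C^{1,1}$ norm, are of order $K^{-1/2}$ and $K^{-1}$. We apply the results to linear systems and to the SIR model.
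\end{abstract}

\section{Introduction}

We are interested in the minimization of the peak
\[
J(u)=\max_{t\in[0,T]}y(t)
\]
of one coordinate of a controlled system. This criterion has its own Bellman equation \cite{BarronIshii}, but most numerical tools expect a terminal cost. Molina, Rapaport and Ram\'{\i}rez \cite{MRR} obtain one by adding a state that follows the running maximum of $y$. Each of their exact formulations has either a constraint or a discontinuous right-hand side. Since direct methods work better with differentiable dynamics, their computations on an epidemic model use smoothed versions, which are no longer exact.

It is natural to ask what differentiability really costs. Suppose that the additional dynamics must be smooth and free of constraint, but that any finite number of states and bounded controls may be added. The singularity of the problem then has to go into the terminal cost. How mild can it be made?

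A first answer comes from a classical device for state constraints, in which a new state integrates the squared violation. Elango et al.\ \cite{Elango} review its history and bound the pointwise violation in terms of this integral. For bounded velocities such a bound is a cube root, and it yields an exact formulation with a $1/3$-H\"older terminal cost. Conditions for the exactness of $L^p$ penalties at optimal solutions are given by Dolgopolik \cite{Dolgopolik}. Another classical device is the squared slack variable of Valentine \cite{Valentine} and Jacobson and Lele \cite{JacobsonLele}. Tr\'elat and Mortari \cite{TrelatMortari} have recently determined the regularity of this slack at junctions, where the new control can be unbounded. These works study given transformations. We do not know of a bound valid for all smooth transformations, and the exponent $1/3$ might seem to be an artefact of the quadratic penalty.

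We show that it is not. Call a formulation exact if it returns $J(u)$ for every control $u$ after minimization over the additional controls, as in \cite[Proposition 3.1]{MRR}. We obtain the following results.
\begin{itemize}
\item[-] Assume that the system has a {\em first-order plateau}: a relaxed trajectory that is held at its peak, on some time interval, by mixing two controls with opposite effects on $\dot y$. Then in every $C^{1,1}$ extension, the peak can be raised by $\delta$ while the whole terminal state moves by $O(\delta^3)$ (Proposition \ref{prop_main}). Hence $1/3$ is the best exponent. The same limit applies to the replacement of a state constraint at the level of the plateau by a terminal target.
\item[-] Assume that the control cannot reverse the sign of $\dot y$, as for outputs of relative degree two or more. Then there is an exact smooth formulation with exponent $1/2$ (Proposition \ref{prop_half}). It is optimal if there is a plateau on which the linearized output responds to the control.
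\end{itemize}

The cubic estimate is the main difficulty. For a scalar second variation with coefficients that are smooth in time, the order $\delta^3$ comes from an integration by parts, as in Goh's transformation \cite{Goh} or in Agrachev's study of the spectrum of the second variation \cite{Agrachev}. Here the coefficients depend on an unknown additional control, so they are only measurable, and all the components of the terminal state have to be small together. For the first issue we prove a quantitative form of the idea of Jacobson and Speyer \cite{JacobsonSpeyer} that a nonnegative singular second variation comes with a monotone matrix function. For the second we use B\'ar\'any's colourful Carath\'eodory theorem \cite{Barany}.

Section \ref{sec_setting} contains the definitions and Section \ref{sec_exact} the exact formulations. Section \ref{sec_quad} establishes the estimate on second variations, from which Section \ref{sec_opt} derives the optimality of the exponents and the best rates of approximation. Examples are treated in Section \ref{sec_ex}, and the scope of the results is discussed in Section \ref{sec_concl}.

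\section{Setting and hypotheses}\label{sec_setting}

We write $\xi=(x,y)\in\Rset^n\times\Rset$ and $\varphi=(f,g)$, and consider on $[0,T]$ the system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x=f(\xi,u)\\
\dot y=g(\xi,u)
\end{array}\right.\qquad \xi(0)=\xi_0=(x_0,y_0),
\end{equation}
with measurable controls $u(\cdot)$ taking values in $U$. A map of a state and a control is called {\em smooth} if it is continuous and has a continuous derivative with respect to the state, which is locally Lipschitz in the state, uniformly in the control. No differentiability in the control is required.

\begin{assum}\label{assum1}$ $
\begin{enumerate}[label=\roman*.]
\item The set $U$ is a nonempty compact subset of a Euclidean space.
\item The map $\varphi$ is smooth on $\Rset^{n+1}\times U$, with linear growth in $\xi$.
\end{enumerate}
\end{assum}

This assumption is in force everywhere. When the trajectories are known to be bounded, linear growth can be arranged by a cut-off.

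\begin{defn}
A {\em smooth extension} of \eqref{sys} is an equation
\[
\dot\zeta=h(\xi,\zeta,u,v),\qquad \zeta(0)=\zeta_0\in\Rset^k,\qquad v\in V,
\]
with $V$ a compact metric space and $h$ smooth, such that all the trajectories $\Pi=(\xi,\zeta)$ exist on $[0,T]$ and stay in a closed ball ${\cal B}$. Its {\em dimension} is $d=n+1+k$. With $X=(\varphi,h)$, it has {\em size} at most $L$ if $|X|$, $\|D_\Pi X\|$ and the Lipschitz constant of $D_\Pi X$ in $\Pi$ are at most $L$ on ${\cal B}\times U\times V$.
\end{defn}

A {\em smooth formulation} is a smooth extension together with a continuous terminal cost $\Phi:{\cal B}\to\Rset$. We set
\[
J_\Phi(u):=\inf_{v(\cdot)}\Phi(\Pi(T)),\qquad \varepsilon:=\sup_{u(\cdot)}|J_\Phi(u)-J(u)| .
\]
The number $\varepsilon$ is the {\em error} of the formulation, which is {\em exact} if $\varepsilon=0$. The value of the Mayer problem $\inf_{u,v}\Phi(\Pi(T))$ is within $\varepsilon$ of $\inf J$, and its solutions provide $2\varepsilon$-optimal controls for $J$. The quantity that we study is
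\[
\alpha^\star:=\sup\{\alpha\in(0,1];\ \mbox{some exact smooth formulation has an $\alpha$-H\"older terminal cost}\}.
\]

We shall use relaxed controls, that is, measurable families of probability measures on the control set. They form a compact metrizable set for the weak$^*$ topology, ordinary controls are dense in this set, and weak$^*$ convergence implies uniform convergence of the trajectories \cite{Warga}. The Dirac mass at $u$ is denoted by $[u]$.

\begin{defn}\label{def_plateau}
A {\em plateau} consists of a relaxed control $\bar\nu$ of \eqref{sys}, with trajectory $\bar\xi$, a compact interval ${\cal I}\subset[0,T]$ of positive length, two distinct points $u_+,u_-\in U$ and a number $\kappa>0$, such that for $t\in{\cal I}$
\[
\bar y(t)=m:=\max_{[0,T]}\bar y,\qquad \bar\nu_t=\lambda(t)[u_+]+(1-\lambda(t))[u_-],\qquad \kappa\leq\lambda(t)\leq1-\kappa .
\]
For a bounded function $\eta$ supported in ${\cal I}$, let ${\cal R}\eta$ be the last component of the solution of
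\begin{equation}\label{lin}
\dot\chi=\Big(\int_U D_\xi\varphi(\bar\xi,u)\,d\bar\nu_t(u)\Big)\chi+\eta\,\big(\varphi(\bar\xi,u_+)-\varphi(\bar\xi,u_-)\big),\qquad\chi(0)=0 .
\end{equation}
\begin{enumerate}[label=\roman*.]
\item The plateau is of {\em first order} if $g(\bar\xi(t),u_+)>g(\bar\xi(t),u_-)$ for all $t\in{\cal I}$.
\item It is {\em responsive} if every subinterval of ${\cal I}$ of positive length supports a function $\eta$ such that ${\cal R}\eta$ is not identically zero on that subinterval.
\end{enumerate}
\end{defn}

The trajectory $\bar\xi$ does not have to be optimal. Finally, we call $\xi$ a {\em reversal point} if $g(\xi,U)$ contains both a positive and a negative number.

\section{Exact formulations with smooth dynamics}\label{sec_exact}

Let $\rho(\xi):=\max_{u\in U}|g(\xi,u)|$. By Assumption \ref{assum1}, there are $M,\Lambda>0$ such that, along every trajectory, $t\mapsto\rho(\xi(t))$ is bounded by $M$ and $\Lambda$-Lipschitz. The running maximum $\hat y(t):=\max_{[0,t]}y$ is Lipschitz and nondecreasing, and its derivative equals $0$ or $\dot y(t)$ for a.e.\ $t$.

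The first formulation combines the nondecreasing majorant of \cite{MRR} with the classical quadratic penalty:
\begin{equation}\label{ext3}
\left\{\begin{array}{ll}
\dot z=v_1, & z(0)=y_0\\
\dot p=3M(y-z+v_2)^2, & p(0)=0
\end{array}\right.\qquad (v_1,v_2)\in[0,M]\times[0,MT].
\end{equation}

\begin{prop}\label{prop_third}
The extension \eqref{ext3} with $\Phi=z+|p|^{1/3}$ is exact. In particular $\alpha^\star\geq1/3$.
\end{prop}

\begin{proof}
Let $e=\max(y-z,0)$. One has $e(0)=0$, $\dot e\leq M$ and $e\leq|y-z+v_2|$, so that $e^3\leq p$ on $[0,T]$. Since $z$ and $p$ are nondecreasing, $y(t)\leq z(T)+p(T)^{1/3}$ for all $t$. The choice $z=\hat y$, $v_2=\hat y-y$ is admissible and gives $p=0$, $z(T)=J(u)$.
\end{proof}

A parabolic overshoot of height $\delta$ contributes only $O(\delta^{5/2})$ to this penalty. To reach the order $\delta^2$ when there is no reversal, we write the gap $z-y$ as a difference of squares $s^2-r^2$, where $r$ has to vanish at the peaks. Consider
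\begin{equation}\label{ext2}
\left\{\begin{array}{l}
\dot z=v_1,\qquad \dot s=v_2,\qquad \dot r=v_3\\[1mm]
\dot p=\big(g(\xi,u)-v_1+2sv_2-2rv_3\big)^2+\big(r-v_4\,g(\xi,v_5)\big)^2
\end{array}\right.
\end{equation}
with $z(0)=y_0$, $s(0)=r(0)=\rho(\xi_0)$, $p(0)=0$ and
\[
v_1\in[0,M],\qquad |v_2|\leq\Lambda+\tfrac12,\qquad |v_3|\leq\Lambda,\qquad |v_4|\leq1,\qquad v_5\in U .
\]
The variable $s$ is a slack in the sense of Valentine. The bound on its derivative is in the spirit of Glaeser's inequality for square roots of nonnegative functions \cite{Glaeser}.

\begin{prop}\label{prop_half}
Assume that no trajectory of \eqref{sys} meets a reversal point. Then the extension \eqref{ext2} with
\[
\Phi=\max\big(y,\ z+|Tp|^{1/2}+|6\Lambda p|^{2/3}\big)
\]
is exact. In particular $\alpha^\star\geq1/2$.
\end{prop}

\begin{proof}
Fix $u(\cdot)$ and write $\rho(t)$ for $\rho(\xi(t))$. We first show that $y$ attains its maximum at $0$, at $T$, or at a zero of $\rho$. Otherwise, a connected component $[t_1,t_2]$ of the set of maximizers lies in $(0,T)$ and is covered by the two open sets
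\[
\{t;\ \max g(\xi(t),U)>0\},\qquad\{t;\ \min g(\xi(t),U)<0\}.
\]
These sets are disjoint, so one of them contains a neighbourhood of $[t_1,t_2]$, on which $y$ is monotone. Then $y$ is maximal on a strictly larger interval, a contradiction.

Take any $v(\cdot)$. The first bracket in $\dot p$ is the derivative of $y-z+s^2-r^2$, which vanishes at $t=0$. The Cauchy--Schwarz inequality gives
\[
y(t)\leq z(T)+\sqrt{Tp(T)}+r(t)^2,\qquad t\in[0,T].
\]
The function $e=\max(|r|-\rho,0)$ is $2\Lambda$-Lipschitz, vanishes at $0$ and is at most $|r-v_4g(\xi,v_5)|$. Hence $e^3\leq6\Lambda p(T)$, and $r^2\leq(6\Lambda p(T))^{2/3}$ at the zeros of $\rho$. Thus $y\leq\Phi(\Pi(T))$ at these zeros. The same holds at $0$ and $T$, which proves $J_\Phi(u)\geq J(u)$.

Conversely, take $z=\hat y$, $r=\rho$ and $s=\sqrt\psi$ with $\psi=\hat y-y+\rho^2$. Almost everywhere,
\[
|\dot\psi|\leq|\dot y|+2\Lambda\rho\leq(1+2\Lambda)\rho\leq(1+2\Lambda)\sqrt\psi .
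\]
Therefore $\sqrt{\psi+c}$ is $(\Lambda+\frac12)$-Lipschitz for every $c>0$, and so is $s$. This defines admissible controls $v_1,v_2,v_3$. By Filippov's lemma there are measurable $v_4,v_5$ with $v_4g(\xi,v_5)=\rho$. Then $p=0$ and $\Phi(\Pi(T))=J(u)$.
\end{proof}

\begin{rem}
The hypothesis holds when $g$ does not depend on $u$, and also for the toy example $g=(1-x)(2-x)(4-x)(1+u/2)$, $|u|\leq1$, of \cite{MRR}. Under this hypothesis, one can also take
\[
\dot p=|g(\xi,u)-v_1+2sv_2-2rv_3|+4\Lambda|r-\rho(\xi)|,\qquad\Phi=\max(y,z+p).
\]
Then $y-z+s^2-r^2+(r-\rho)^2\leq p$, and the same proof gives an exact formulation without constraint whose dynamics and terminal cost are both locally Lipschitz.
\end{rem}

The formulations of \cite{MRR} have a single additional state. The next result shows that, in general, \eqref{ext3} can do neither with one state nor without additional control, however irregular the terminal cost.

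\begin{prop}\label{prop_dim}
Consider $\dot y=u\in[-1,1]$, $y(0)=0$, and an extension with bounded trajectories in which $h$ is only assumed continuous, and locally Lipschitz in $\zeta$ uniformly in the other variables. If $V$ is a singleton, or if $k=1$, no function $\Phi$ makes it exact.
\end{prop}

\begin{proof}
Let $V$ be a singleton. Take $N>k$ and $t_j=jT/N$. Given $0<m_1<\dots<m_N<T/(2N)$, let $y$ rise at unit speed from $0$ to $m_j$ on $[t_{j-1},t_j]$, return to $0$ at unit speed, and rest. The state $\zeta(t_j)$ determines $m_j$: continue with $u=0$ up to time $T$ and evaluate $\Phi$. It therefore determines the control on $[t_{j-1},t_j]$ and, by backward uniqueness, $\zeta(t_{j-1})$. So $(m_1,\dots,m_N)\mapsto\zeta(T)$ is a continuous injection of an open subset of $\Rset^N$ into $\Rset^k$, which contradicts invariance of domain.

Let now $k=1$. Denote by $\zeta^-$ and $\zeta^+$ the solutions of $\dot\zeta=\min_vh$ and $\dot\zeta=\max_vh$ issued from $\zeta_0$. They are trajectories by Filippov's lemma, and they enclose all the others by comparison. Switching from the first equation to the second at a variable time shows that, for a given $u(\cdot)$, the terminal values fill $[\zeta^-(T),\zeta^+(T)]$. Thus $J_\Phi(u)$ is a function of $(y,\zeta^-,\zeta^+)(T)$, and we are back to the first case.
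\end{proof}

\section{An estimate on second variations}\label{sec_quad}

Let $a(t)\in\Rset^D$ and $b(t)\in\Rset^{d\times D}$ be measurable on a compact interval, with $|a|,\|b\|\leq L$. Assume that the last component of $a$ is at least $a_*>0$. For a bounded measurable scalar function $\eta$, let $Z_\eta$ be the primitive of $\eta a$ that vanishes at the left end, and $Y_\eta$ its last component. We call $\eta$ a {\em loop} if $Z_\eta$ also vanishes at the right end. Set
\[
Q(\eta):=\int\eta(t)\,b(t)Z_\eta(t)\,dt\in\Rset^d,\qquad{\cal N}(\eta):=\|Z_\eta\|_{L^2}^2+\|\eta\|_\infty^2 .
\]
We look for a loop of height $\max Y_\eta=1$, with ${\cal N}$ bounded, for which $Q$ is as small as the inverse of the length of the interval. In this section, the constants $C$, $C_1$, $C_2$ and $N_0$ depend only on $D,d,L,a_*$, and $C$ may change from line to line. We begin with a scalar $Q$.

\begin{lem}\label{lem_scalar}
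Let $d=1$. On $[0,N]$, for every integer $N\geq N_0$, there is a nonzero loop such that
\begin{equation}\label{scalar}
NQ(\eta)+{\cal N}(\eta)\leq C_2\|Y_\eta\|_\infty^2 .
\end{equation}
\end{lem}

\begin{proof}
We regard $b$ as a vector of $\Rset^D$. The plan is to show that either some nonzero loop makes the left side nonpositive, or $a$ and $b$ nearly satisfy a constant symmetric linear relation on some unit interval.

\medskip
\noindent{\em Step 1: a dissipation inequality.} For $0\leq k<N$, let $H_k\subset L^1(k,k+1)$ be the span of the components of $a$ and $b$. Its dimension is at most $2D$, so its unit sphere has a $\frac12$-net $(f_{k,j})_j$ with at most $5^{2D}$ elements. The functions $\psi_{k,j}=\sign f_{k,j}$ satisfy
\begin{equation}\label{norming}
\|f\|_{L^1}\leq2\max_j\Big|\int_k^{k+1}\psi_{k,j}f\Big|,\qquad f\in H_k .
\end{equation}
To a family $c=(c_k)$ of coefficient vectors, associate the function $\eta$ equal to $\sum_jc_{k,j}\psi_{k,j}$ on $(k,k+1)$. For some $C_1>0$,
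\[
{\cal N}(\eta)\leq\frac{C_1}2\sum_{k<N}\big(|Z_\eta(k)|^2+|c_k|^2\big).
\]
Put $\sigma=C_1/N$ and consider the quadratic forms
\[
R_k(c_0,\dots,c_{k-1}):=\int_0^k\eta\,b\cdot Z_\eta\,dt+\frac\sigma2\sum_{i<k}\big(|Z_\eta(i)|^2+|c_i|^2\big).
\]
If $R_N(c)\leq0$ for some $c\neq0$ with $Z_\eta(N)=0$, then $\eta$ is a nonzero loop with $NQ(\eta)+{\cal N}(\eta)\leq0$, and we are done.

We may thus assume that $R_N$ is positive definite on $\{Z_\eta(N)=0\}$. Extending coefficients by zero, we see that each $R_k$ is positive definite on $\{Z_\eta(k)=0\}$. Let $E_k\subset\Rset^D$ be the space of the values of $Z_\eta(k)$, so that $E_k\subset E_{k+1}$. There is then a symmetric operator $W_k$ on $E_k$ such that
\[
\min\{R_k;\ Z_\eta(k)=x\}=\tfrac12\,x\cdot W_kx,\qquad x\in E_k .
\]
Continue a minimizer with an arbitrary $c_k$, and write $s(t)=\int_k^t\eta a$, $s_1=s(k+1)$. For all $x\in E_k$ we obtain
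\begin{equation}\label{dissip}
\tfrac12(x+s_1)\cdot W_{k+1}(x+s_1)\leq\tfrac12\,x\cdot(W_k+\sigma)x+\int_k^{k+1}\eta\,b\cdot(x+s)\,dt+\frac\sigma2|c_k|^2 .
\end{equation}

\medskip
\noindent{\em Step 2: choice of a unit interval.} The space $E_k$ increases at most $D$ times. Hence there is a run of at least $(N-D)/(D+1)$ consecutive indices $k$ for which $E_k=E_{k+1}=:E$. For these indices, \eqref{dissip} with $c_k=0$ gives $W_{k+1}\leq W_k+\sigma$.

We have no bound on the $W_k$, so we use the rotation angle $\Theta(W)=\tr\arctan W$, as in Sturm theory. It satisfies $|\Theta|\leq\pi D/2$ and $\Theta(W+2\sigma)\leq\Theta(W)+2D\sigma$. The sum of $\Theta(W_k+2\sigma)-\Theta(W_{k+1})$ over the run is therefore at most $\pi D+2DC_1$. For $N$ large we can fix $k$ in the run with
\begin{equation}\label{angle}
\Theta(W_k+2\sigma)-\Theta(W_{k+1})\leq C/N .
\end{equation}
Let $\Delta=W_k+2\sigma-W_{k+1}$, which is positive definite, and $W(\tau)=W_{k+1}+\tau\Delta$ for $\tau\in[0,1]$.

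One of the $D+1$ numbers $\mu\in\{0,4,\dots,4D\}$ is at distance at least $2$ from the spectrum of $W(0)$. The ordered eigenvalues of $W(\tau)$ are nondecreasing in $\tau$, and by \eqref{angle} the arctangent of each varies by at most $C/N$. For $N\geq N_0$, they thus stay at distance at least $1$ from $\mu$. The operators $P_\tau=(W(\tau)-\mu)^{-1}$ then satisfy $\|P_\tau\|\leq1$ and $P_\tau^2\leq C(1+W(\tau)^2)^{-1}$. The operator $P_0-P_1=\int_0^1P_\tau\Delta P_\tau\,d\tau$ is positive definite, and
\begin{equation}\label{resolvent}
\tr(P_0-P_1)\leq C\int_0^1\tr\big((1+W(\tau)^2)^{-1}\Delta\big)\,d\tau=C\big(\Theta(W(1))-\Theta(W(0))\big)\leq C/N .
\end{equation}

\medskip
\noindent{\em Step 3: an approximate relation between $a$ and $b$.} All the functions are now restricted to $(k,k+1)$. Each vector $\int\psi_{k,j}a$ belongs to $E$. Applying \eqref{norming} to the components of $a$ orthogonal to $E$ shows that $a(t)\in E$ a.e. Let $b_E$ be the orthogonal projection of $b$ on $E$, and set
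\[
\tilde b=b_E-\mu a,\qquad\varrho=a-P_0\tilde b .
\]
We claim that
\begin{equation}\label{relation}
\|\varrho\|_{L^1}\leq C/N .
\end{equation}
For any $\eta$ with $|\eta|\leq1$, write
\[
s(t)=\int_k^t\eta a,\qquad\beta(t)=\int_k^t\eta\tilde b,\qquad e(t)=s(t)-P_0\beta(t)=\int_k^t\eta\varrho,
\]
and denote by $s_1,\beta_1,e_1$ their values at $k+1$. Since $P_0$ is symmetric,
\begin{equation}\label{parts}
\int_k^{k+1}\dot\beta\cdot s\,dt=\int_k^{k+1}\dot\beta\cdot e\,dt+\tfrac12\,\beta_1\cdot P_0\beta_1 .
\end{equation}
Take $\eta=\psi_{k,j}$ in \eqref{dissip}, bound $W_k+\sigma$ by $W(1)$, and subtract the identity $\frac\mu2|x+s_1|^2=\frac\mu2|x|^2+\mu\int\eta\,a\cdot(x+s)$. For all $x\in E$, this gives
\[
\tfrac12(x+s_1)\cdot P_0^{-1}(x+s_1)-\tfrac12\,x\cdot P_1^{-1}x-x\cdot\beta_1\leq\int_k^{k+1}\dot\beta\cdot s\,dt+\frac\sigma2 .
\]
Choose $x=P_1q$ with $q=(P_0-P_1)^{-1}e_1$. Then $x+s_1=P_0(q+\beta_1)$, and the left side equals
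\[
\tfrac12\,q\cdot e_1+e_1\cdot\beta_1+\tfrac12\,\beta_1\cdot P_0\beta_1 .
\]
With \eqref{parts}, $|\dot\beta|\leq C$ and $|e|\leq\|\varrho\|_{L^1}$, we get $q\cdot e_1\leq C\|\varrho\|_{L^1}+\sigma$. On the other hand, $q\cdot e_1\geq N|e_1|^2/C$ by \eqref{resolvent}. Here $e_1=\int\psi_{k,j}\varrho$ with $j$ arbitrary, and the components of $\varrho$ belong to $H_k$. So \eqref{norming} yields
\[
\|\varrho\|_{L^1}^2\leq\frac CN\Big(\|\varrho\|_{L^1}+\frac1N\Big),
\]
which implies \eqref{relation}.

\medskip
\noindent{\em Step 4: the loop.} Divide $(k,k+1)$ into $2D+1$ equal parts. There is a function $\eta$, constant on each part and zero elsewhere, with $\|\eta\|_\infty=1$ and $s_1=\beta_1=0$. It is a loop with ${\cal N}(\eta)\leq L^2+1$. By \eqref{parts} and \eqref{relation},
\[
Q(\eta)=\int_k^{k+1}\dot\beta\cdot s\,dt+\frac\mu2|s_1|^2=\int_k^{k+1}\dot\beta\cdot e\,dt\leq\frac CN .
\]
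On a part where $|\eta|=1$, the function $Y_\eta$ varies by at least $a_*/(2D+1)$. Thus $\|Y_\eta\|_\infty\geq a_*/(4D+2)$, and \eqref{scalar} follows.
\end{proof}

To pass to vector values, we use the following theorem \cite{Barany}: if each of $j+1$ subsets of $\Rset^j$ contains the origin in its convex hull, then one can select one point in each subset so that the origin is in the convex hull of the selected points.

\begin{prop}\label{prop_loop}
Let $d\geq1$. On $[0,(d+2)N]$, for every integer $N\geq N_0$, there is a loop such that
\[
\max Y_\eta=1,\qquad{\cal N}(\eta)\leq C,\qquad|Q(\eta)|\leq C/N .
\]
\end{prop}

\begin{proof}
For $i=1,\dots,d+2$, define the subsets of $\Rset^d\times\Rset$
\[
{\cal A}_i:=\big\{\big(NQ(\eta),\,1-C_2\|Y_\eta\|_\infty^2\big);\ \eta\mbox{ loop supported in }[(i-1)N,iN],\ {\cal N}(\eta)=1\big\},
\]
and let $\Omega$ be the open convex set $\{(q,s);\ |q|+s<1/2\}$. For $|p|\leq1$, Lemma \ref{lem_scalar} applied to $p^\top b$ provides, by homogeneity, a point $(q,s)\in{\cal A}_i$ with $p\cdot q+s\leq0$.

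It follows that $\conv{\cal A}_i$ meets $\Omega$. Otherwise, some nonzero linear form $p\cdot q+p_0s$ would be bounded below on ${\cal A}_i$ by its supremum on $\Omega$. This supremum is finite only if $p_0\geq|p|$. We could then take $p_0=1$ and would get $p\cdot q+s\geq1/2$ on ${\cal A}_i$, with $|p|\leq1$, a contradiction.

Hence $0\in\conv({\cal A}_i-\Omega)$ for every $i$. By B\'ar\'any's theorem and the convexity of $\Omega$, there are loops $\eta_i$ as in the definition of ${\cal A}_i$, and weights $\mu_i\geq0$ of sum one, such that
\[
N\Big|\sum_i\mu_iQ(\eta_i)\Big|+\frac12<C_2\sum_i\mu_i\|Y_{\eta_i}\|_\infty^2 .
\]
Let $\eta=\sum_i\sqrt{\mu_i}\,\eta_i$. Both $\eta_i$ and $Z_{\eta_i}$ vanish outside the $i$-th interval. Therefore $Q(\eta)=\sum_i\mu_iQ(\eta_i)$, ${\cal N}(\eta)\leq1$, and $\mu_i\|Y_{\eta_i}\|_\infty^2\leq\|Y_\eta\|_\infty^2$ for each $i$. We obtain
\[
N|Q(\eta)|+\tfrac12{\cal N}(\eta)<(d+2)C_2\|Y_\eta\|_\infty^2,
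\]
and one of the two loops $\pm\eta/\|Y_\eta\|_\infty$ has the required properties.
\end{proof}

\section{Optimality of the exponents and approximation}\label{sec_opt}

We can now state the main result. It bounds how well the terminal state of a smooth extension can record an overshoot above a plateau.

\begin{prop}\label{prop_main}
Assume that \eqref{sys} has a plateau $\bar\nu$ of level $m$ which is either of first order, in which case we put $\ell=3$, or responsive, in which case we put $\ell=2$. For all $d$ and $L$, there are $C,\delta_0>0$ with the following property.

Consider a smooth extension of dimension $d$ and size at most $L$, and a relaxed control $\nu$ on $U\times V$ with first marginal $\bar\nu$ and trajectory $\bar\Pi$. Then, for every $\delta\in(0,\delta_0]$, there is an ordinary control $(u,v)$ such that
\[
J(u)\geq m+\delta\qquad\mbox{and}\qquad|\Pi(T)-\bar\Pi(T)|\leq C\delta^\ell .
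\]
\end{prop}

\begin{proof}
All the constants depend only on system \eqref{sys}, $T$, the plateau, $d$ and $L$. For a.e.\ $t\in{\cal I}$, we can write
\[
\nu_t=\lambda(t)\,[u_+]\otimes\nu_t^++(1-\lambda(t))\,[u_-]\otimes\nu_t^-
\]
with probability measures $\nu_t^\pm$ on $V$. Let $\eta$ be supported in ${\cal I}$, with $|\eta|\leq\kappa$. Replacing $\lambda$ by $\lambda+\eta$ gives another relaxed control, whose trajectory $\Pi_\eta$ solves $\dot\Pi=F(t,\Pi)+\eta(t)G(t,\Pi)$, where
\[
F(t,\Pi)=\int X(\Pi,u,v)\,d\nu_t,\qquad G(t,\Pi)=\int X(\Pi,u_+,v)\,d\nu_t^+-\int X(\Pi,u_-,v)\,d\nu_t^- .
\]
We set $G=0$ outside ${\cal I}$. As usual for second variations \cite[Chapter 20]{AgrachevSachkov}, we pull back by the linearized flow. Let $\dot\Psi=D_\Pi F(t,\bar\Pi)\Psi$ with $\Psi(0)$ the identity, and put
\[
w=\Psi^{-1}(\Pi_\eta-\bar\Pi),\qquad a^0=\Psi^{-1}G(t,\bar\Pi),\qquad a^1=\Psi^{-1}D_\Pi G(t,\bar\Pi)\Psi .
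\]
These three functions, as well as $\Psi^{\pm1}$, are bounded by $C$. Taylor's formula on the ball ${\cal B}$ gives
\begin{equation}\label{taylor}
\dot w=\eta a^0+\eta a^1w+O(|w|^2),\qquad w(0)=0 .
\end{equation}
We write $A(t)=\int_0^t\eta a^0$, and denote by $y_\eta$ the $y$-component of $\Pi_\eta$.

\medskip
\noindent{\em First-order plateau.} The function $a^2=g(\bar\xi,u_+)-g(\bar\xi,u_-)$ is continuous and positive on ${\cal I}$. We use Section \ref{sec_quad} on ${\cal I}$, with
\[
a=(a^0,a^1,a^2)\in\Rset^{d+d^2+1},\qquad Z_\eta=(A,B,Y),\qquad b(t)(A,B,Y)=a^1(t)A .
\]
Let $\eta$ be a loop, so that $Z_\eta$ vanishes outside ${\cal I}$. By \eqref{taylor}, the function $\tilde w=w-A$ satisfies $|\dot{\tilde w}|\leq C|w|\leq C(|A|+|\tilde w|)$. Gronwall's lemma gives $\|\tilde w\|_\infty\leq C\|A\|_{L^2}$, and thus
\[
\|w\|_{L^2}+\|\dot{\tilde w}\|_{L^2}\leq C\|Z_\eta\|_{L^2}.
\]
We integrate \eqref{taylor} over $[0,T]$. One has $A(T)=0$, $\int\eta a^1A=Q(\eta)$ and, since $B(0)=B(T)=0$, $\int\eta a^1\tilde w=-\int B\dot{\tilde w}$. It follows that
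\begin{equation}\label{endpoint}
|\Pi_\eta(T)-\bar\Pi(T)|\leq C\big(|Q(\eta)|+\|Z_\eta\|_{L^2}^2\big).
\end{equation}
Moreover $\dot y_\eta-\dot{\bar y}=\eta a^2+O(|w|)$, so that
\begin{equation}\label{output}
\|y_\eta-\bar y-Y\|_\infty\leq C\|Z_\eta\|_{L^2}.
\end{equation}

Let $t_0=\min{\cal I}$ and $\tau=|{\cal I}|/((d+2)N)$. Proposition \ref{prop_loop}, applied to $a(t_0+\tau\,\cdot)$ and $b(t_0+\tau\,\cdot)$, provides a loop $\hat\eta$ on $[0,(d+2)N]$. Take $\eta(t)=c_0\hat\eta((t-t_0)/\tau)$, where the constant $c_0>0$ is small enough to ensure $|\eta|\leq\kappa$. Then
\[
\max_{\cal I}Y=c_0\tau,\qquad\|Z_\eta\|_{L^2}^2\leq C\tau^3,\qquad|Q(\eta)|\leq C\tau^2/N\leq C\tau^3 .
\]
Since $\bar y=m$ on ${\cal I}$, \eqref{endpoint} and \eqref{output} give
\[
\max y_\eta\geq m+c_0\tau-C\tau^{3/2},\qquad|\Pi_\eta(T)-\bar\Pi(T)|\leq C\tau^3 .
\]
For small $\delta$, choose $N\geq N_0$ with $4\delta\leq c_0\tau\leq8\delta$. We obtain
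\begin{equation}\label{relaxed}
\max y_\eta\geq m+2\delta,\qquad|\Pi_\eta(T)-\bar\Pi(T)|\leq C\delta^\ell .
\end{equation}

\medskip
\noindent{\em Responsive plateau.} Fix $d+1$ disjoint subintervals of ${\cal I}$, and on each a function $\eta_i$ as in Definition \ref{def_plateau}. The response ${\cal R}\eta_i$ vanishes before the $i$-th subinterval but not identically on it. So these responses are linearly independent on ${\cal I}$, and there is $c_0>0$ such that $\max_{\cal I}|{\cal R}\eta|\geq c_0\|\eta\|_\infty$ on the span of the $\eta_i$. This span contains a function $\hat\eta$ with $\|\hat\eta\|_\infty=1$ and $\int\hat\eta a^0=0$. Up to a change of sign, $\max_{\cal I}{\cal R}\hat\eta\geq c_0$.

Take $\eta=\tau\hat\eta$ with $0<\tau\leq\kappa$. By \eqref{taylor} and Gronwall's lemma, $w=O(\tau)$, and then $w=A+O(\tau^2)$, with $A(T)=0$. Since $\varphi$ does not depend on $\zeta$, the $\xi$-component of $\Psi A$ solves \eqref{lin}. Hence $y_\eta=\bar y+\tau{\cal R}\hat\eta+O(\tau^2)$, and $\tau=4\delta/c_0$ gives \eqref{relaxed} for small $\delta$.

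\medskip
In both cases, it remains to approximate $\Pi_\eta$ uniformly, within $\delta^\ell$, by an ordinary trajectory.
\end{proof}

We deduce a bound that links the error of a formulation to the regularity of its terminal cost.

\begin{prop}\label{prop_lower}
Under the hypothesis of Proposition \ref{prop_main}, consider a smooth formulation of dimension $d$, size at most $L$ and error $\varepsilon$. Let $\omega$ be the modulus of continuity of $\Phi$. Then
\begin{equation}\label{tradeoff}
\delta\leq2\varepsilon+\omega(C\delta^\ell),\qquad0<\delta\leq\delta_0 .
\end{equation}
Consequently:
\begin{enumerate}[label=\roman*.]
\item if \eqref{sys} has a first-order plateau, then $\alpha^\star=1/3$;
\item if it has a responsive plateau and no trajectory meets a reversal point, then $\alpha^\star=1/2$.
\end{enumerate}
In both cases the supremum is attained.
\end{prop}

\begin{proof}
Take ordinary controls $u_j$ converging to $\bar\nu$, so that $J(u_j)\to m$. Choose $v_j$ with $\Phi(\Pi_j(T))\leq J(u_j)+\varepsilon+1/j$. A subsequence of $(u_j,v_j)$ converges to a relaxed control $\nu$ with first marginal $\bar\nu$, whose trajectory satisfies $\Phi(\bar\Pi(T))\leq m+\varepsilon$. The control given by Proposition \ref{prop_main} satisfies $\Phi(\Pi(T))\geq J_\Phi(u)\geq m+\delta-\varepsilon$. Subtracting gives \eqref{tradeoff}.

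If $\varepsilon=0$ and $\Phi$ is $\alpha$-H\"older, letting $\delta\to0$ shows that $\alpha\leq1/\ell$. Propositions \ref{prop_third} and \ref{prop_half} complete the proof.
\end{proof}

When the initial condition and the horizon are allowed to vary, the obstruction can be read on $g$ alone.

\begin{prop}
One has $\alpha^\star>1/3$ for every $\xi_0$ and every $T>0$ if and only if there is no reversal point.
\end{prop}

\begin{proof}
Sufficiency follows from Proposition \ref{prop_half}. Conversely, let $g(\xi_0,u_-)<0<g(\xi_0,u_+)$. Near $\xi_0$, the weight
\[
\lambda(\xi)=\frac{-g(\xi,u_-)}{g(\xi,u_+)-g(\xi,u_-)}
\]
is Lipschitz, lies in a compact subset of $(0,1)$ and keeps $y$ constant. For small $T$ it generates a first-order plateau on $[0,T]$, so that $\alpha^\star=1/3$.
\end{proof}

In practice, one may prefer a Lipschitz terminal cost and accept an error. As stressed in \cite{MRR}, approximations from below are of particular interest, since any control already gives an upper bound. Our two extensions provide such approximations, with the best possible order.

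\begin{prop}\label{prop_rate}
Let $K\geq1$.
\begin{enumerate}[label=\roman*.]
\item For \eqref{ext3} with $\Phi=z+Kp$, one has $J-\frac23(3K)^{-1/2}\leq J_\Phi\leq J$.
\item If no trajectory meets a reversal point, then for \eqref{ext2} with $\Phi=\max(y,z+Kp)$, one has $J-C'/K\leq J_\Phi\leq J$, where $C'$ depends only on $T$ and $\Lambda$.
\item Under the hypothesis of Proposition \ref{prop_main}, for all $d,L$ there is $c>0$, independent of $K$, such that every smooth formulation of dimension $d$ and size at most $L$ with a $K$-Lipschitz terminal cost has error $\varepsilon\geq cK^{-1/(\ell-1)}$.
\end{enumerate}
\end{prop}

\begin{proof}
In i.\ and ii., the controls for which $p=0$ and $z=\hat y$ show that $J_\Phi\leq J$. The other inequalities follow from the exactness results of Section \ref{sec_exact}, because for $p\geq0$
\[
p^{1/3}\leq Kp+\tfrac23(3K)^{-1/2},\qquad(Tp)^{1/2}+(6\Lambda p)^{2/3}\leq Kp+C'/K .
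\]
For iii., \eqref{tradeoff} gives $\delta\leq2\varepsilon+KC\delta^\ell$. Take $\delta=c_0K^{-1/(\ell-1)}$ with $0<c_0\leq\delta_0$ and $Cc_0^{\ell-1}\leq1/2$. Then $\varepsilon\geq\delta/4$.
\end{proof}

\begin{rem}\label{rem_target}
Proposition \ref{prop_main} also applies to the state constraint $y\leq m$, where $m$ is the level of a first-order plateau. Suppose that this constraint is replaced by a target $\Pi(T)\in{\cal T}$ for a smooth extension. Assume only that $\inf_v\dist(\Pi_j(T),{\cal T})\to0$ whenever $\limsup_jJ(u_j)\leq m$, as is the case for integrated penalties. Choosing $v_j$ accordingly in the proof of Proposition \ref{prop_lower}, we get $\dist(\bar\Pi(T),{\cal T})=0$. So some trajectories violate the constraint by $\delta$ and end within $C\delta^3$ of the target. In this situation, no smooth extension guarantees a better order of violation than the cube root of the terminal tolerance, which is what the quadratic penalty of \cite{Elango} gives.
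\end{rem}

\section{Illustrations}\label{sec_ex}

\subsection{Linear dynamics}

Consider $\dot\xi={\bf A}\xi+{\bf B}u$ with $\xi_0=0$, where $U$ is a compact neighbourhood of the origin. We write the last coordinate as $y={\bf c}\,\xi$.

\begin{prop}
If ${\bf cB}\neq0$, then $\alpha^\star=1/3$. If ${\bf cB}=0$ and ${\bf c}e^{t{\bf A}}{\bf B}$ is not identically zero, then $\alpha^\star=1/2$.
\end{prop}

\begin{proof}
For small $u_+\neq0$, the relaxed control $\frac12[u_+]+\frac12[-u_+]$ gives $\bar\xi=0$ and defines a plateau on $[0,T]$. In the first case, choose ${\bf cB}u_+>0$, so that it is of first order. In the second, $g$ does not depend on $u$, and we choose $u_+$ with ${\bf c}e^{t{\bf A}}{\bf B}u_+\not\equiv0$. On $[t_1,t_2]$, the response to the indicator function of this interval is $2\int_0^{t-t_1}{\bf c}e^{s{\bf A}}{\bf B}u_+\,ds$, a nonzero analytic function. The plateau is thus responsive. Proposition \ref{prop_lower} applies in both cases.
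\end{proof}

The exponent thus separates relative degree one from the higher relative degrees, and does not distinguish between the latter.

\begin{rem}\label{rem_value}
In \cite{MRR}, the additional dynamics involves the system only through $y$ and $g(\xi,u)$. For rules of this kind, equality of optimal values is enough for our bound. Let $h(y,\zeta,u,v)$ and $\Phi(y,\zeta)$ define a smooth formulation for the integrator $\dot y=u\in[-1,1]$, $y(0)=0$. Suppose that, with $g(\xi,u)$ in place of $u$, they give the optimal value $\inf J$ for every system on $[0,T]$ with $|g|\leq1$ and $y_0=0$.

Applying this to the uncontrolled systems $\dot x=1$, $\dot y=u_0(x)$, $x_0=0$, we get $J_\Phi(u_0)=J(u_0)$ for every $C^\infty$ control $u_0$ of the integrator. By Gronwall's lemma, both sides are continuous under a.e.\ convergence of controls. The formulation is therefore exact, and $\Phi$ cannot be H\"older with an exponent above $1/3$.
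\end{rem}

\subsection{The SIR model}

The epidemiological example of \cite{MRR} is
\[
\dot S=-(1-u)\beta SI,\qquad\dot I=(1-u)\beta SI-\gamma I,\qquad u\in[0,u_{max}],
\]
with $y=I$, $0<u_{max}<1$, $I(0)>0$ and $S(0)>S_h:=\gamma/\beta$.

\begin{prop}
Assume that the uncontrolled epidemic reaches $S=S_h$ at a time $t_h<T$. Then $\alpha^\star=1/3$. This remains true if exactness is required only for the controls that satisfy a budget $\int_0^Tu\,dt\leq\bar Q$, for any $\bar Q>0$.
\end{prop}

\begin{proof}
Apply $u=0$ up to a time $t_1<t_h$. Then mix $u_+=0$ and $u_-=u_{max}$, giving the weight $(1-S_h/S)/u_{max}$ to $u_-$. This keeps $I$ constant, while $\dot S=-\gamma I(t_1)$, until the time $t_2$ at which $S=S_h$. Afterwards apply $u=0$, so that $I$ decreases.

As $t_1\to t_h$, one has $S(t_1)\to S_h$ and $t_2\to t_h$. We can thus choose $t_1$ so that the weight lies in $(0,1)$ on $[t_1,t_2)$, $t_2<T$ and $u_{max}(t_2-t_1)<\bar Q$. This is a plateau on ${\cal I}=[t_1,(t_1+t_2)/2]$, of first order because $u_{max}\beta SI>0$, and Proposition \ref{prop_lower} applies.

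All the relaxed controls used in Section \ref{sec_opt} have $u=0$ outside $[t_1,t_2]$. The ordinary controls that approximate them closely enough therefore satisfy the budget.
\end{proof}

\section{Discussion and conclusions}\label{sec_concl}

For the two classes of systems in Table \ref{table}, we have determined the cost of removing the constraint from the formulations of \cite{MRR} while keeping smooth dynamics. With a first-order plateau, the quadratic penalty already has the best order among all smooth extensions. Without reversal, a difference of squared slacks does better, and has the best order if there is a responsive plateau.

\begin{table}[ht!]
\begin{center}
\begin{tabular}{l|c|c}
 & first-order plateau & no reversal, responsive plateau\\
\hline\hline
best H\"older exponent of an exact terminal cost & $1/3$ & $1/2$\\
best order of the error, $K$-Lipschitz terminal cost & $K^{-1/2}$ & $K^{-1}$\\
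attained by & \eqref{ext3} & \eqref{ext2}\\
additional states used & $2$ & $4$
\end{tabular}
\caption{Optimal smooth formulations. In the second row, the dimension and the size of the extension stay bounded as $K\to+\infty$.}
\label{table}
\end{center}
\end{table}

The lower bounds concern extensions that keep the original state and use a compact set of additional controls. They apply to the uniform error over all controls, so a formulation may be more accurate at the optimum of one particular problem. Their constants depend on the size $L$. They therefore give no rate for families in which the dynamics itself becomes stiff, such as the problems ${\cal P}_3^\theta$ of \cite{MRR} and their smoothed versions.

We have not compared the formulations numerically. We also leave open the best exponent when the derivative of the additional dynamics is only H\"older continuous, since the remainder in \eqref{taylor} is then no longer quadratic.

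\end{document}
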